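# Logarithmic approximation and matching NP-hardness for a one-shot bilevel programming problem over an ellipsoid, with applications to newsvendor problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu and Guo (2017) reduced four one-dimensional bilevel models of one-shot decision theory to single level problems and asked for an extension to higher dimensions. This paper determines how far that extension can go for their apprehensive newsvendor model with many correlated products. Orders and demands range over the same ellipsoid, and the overage and underage costs of each product differ by a factor of at most a fixed number ω. We define a constant α(ω) by comparing Scarf's bound with scale mixtures of normal distributions, and we show that α(ω) = ½ ln ω − ½ ln ln ω + O(1). For every ε > 0, a convex single level model, solvable in polynomial time, approximates the regret within the factor α(ω) + ε. Every factor below α(ω) is NP-hard to achieve for the regret of a given order when ω ≥ 1, and for the optimal regret when ω ≥ 7. In the latter case, nonconvex single level models of polynomial size cannot do better either, unless NP = coNP.

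**Keywords** Bilevel programming · One-shot decision theory · Newsvendor problem · Hardness of approximation · Semidefinite relaxation · Grothendieck inequality

## 1 Introduction

A pessimistic bilevel programming problem has the form

$$\max_{x\in X}\ \min_{y\in S(x)} f(x,y), \tag{1.1}$$

where $S(x)$ is the solution set of a lower level program. Such problems are usually treated by replacing the two levels with one (Dempe 2002). It is therefore natural to ask how much accuracy a replacement of moderate size must lose.

In one-shot decision theory (Guo 2011; Guo and Ma 2014), $f(x,y)\in[0,1]$ is the satisfaction that decision $x$ brings in scenario $y$, and $g(y)\in[0,1]$ is the relative likelihood of $y$. The elements of $S(x)$ are called focus points. Zhu and Guo (2017) studied two optimistic models (Models I and II) and the following two cases of (1.1); see also Zhu (2019).

- Model III: $S(x)$ consists of the maximizers of $\min\{g(y),\,1-f(x,y)\}$ over $y\in Y$.
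- Model IV: $S(x)$ consists of the maximizers of $\min\{1-g(y),\,1-f(x,y)\}$ over $y\in Y$.

When $X$ and $Y$ are intervals, they reduced each model to a min–max problem with two scenarios, which they smoothed with arbitrarily small error. Their application is a newsvendor with truncated normal demand, whose order must lie in the range of the demand. They left higher dimensions open.

For several products, that range becomes an ellipsoid $D$ and Model IV becomes

$$\min_{x\in D}\ \max_{y\in D}\ \sum_{i=1}^n\big[c_i^o(x_i-y_i)^+ + c_i^u(y_i-x_i)^+\big], \tag{1.2}$$

where $c_i^o$ and $c_i^u$ are the overage and underage costs. Suppose that $1/\omega\le c_i^u/c_i^o\le\omega$ for all $i$.

For $\omega=1$, the center of $D$ is optimal and computing the value of (1.2) is the little Grothendieck problem. Its value can be approximated within $\sqrt{\pi/2}$ (Rietz 1974; Nesterov 1998). Khot and Naor (2009) showed that this factor is optimal under the unique games conjecture, and Briët et al. (2017) showed it under P ≠ NP. These are the closest earlier results. For general $\omega$, comparing (1.2) with its symmetric version gives only the factor $\omega\sqrt{\pi/2}$. Ben-Tal et al. (2002) proved approximation bounds for robust quadratic constraints with symmetric uncertainty sets. Gorissen and den Hertog (2013) compared exact and conservative reformulations of robust sums of maxima. To our knowledge, the best possible factor has not been found for unequal costs.

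We show that the price of unequal costs is logarithmic. Theorem 2.1 locates a constant $\alpha(\omega)\sim\frac12\ln\omega$ within an additive error of 0.221. Theorem 2.3 attains the factor $\alpha(\omega)+\varepsilon$ in polynomial time for fixed $\omega$ and $\varepsilon$. Unless P = NP, Theorem 2.4 excludes every factor below $\alpha(\omega)$, for the inner value of (1.2) when $\omega\ge1$ and for the optimal value when $\omega\ge7$. The algorithm relies on Zhu and Guo's requirement $x\in D$, which makes a certain quadratic form convex.

Section 2 proves these results. Section 3 interprets them for the four types of newsvendor, and Sect. 4 states what remains open.

## 2 The approximation of Model IV

Fix a rational number $\omega\ge1$ and put $p:=1/(\omega+1)$. For $q\in(0,1)$, let

$$\ell_q(t):=t^+-qt=\max_{-q\le s\le 1-q}st.$$

We write $N$ for a standard normal variable, and $\varphi$ and $\Phi$ for its density and distribution function.

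**Assumption 2.1** The data of Model IV satisfy the following conditions.

- $X=Y=D:=\{y\in\mathbb R^n: y^T\Sigma^{-1}y\le1\}$, where $\Sigma$ is rational and positive definite.
- $g:D\to[0,1]$ is continuous and vanishes on the boundary of $D$.
- $f=1-L^2/H$, where $L(x,y):=\sum_i\ell_{p_i}(y_i-x_i)$ with rational $p_i\in[p,1-p]$, and $H:=\max_{D\times D}L^2$.

We call $L$ the regret. The convex function $L(x,\cdot)$ attains its maximum on the boundary of $D$, where $1-g=1$. Hence every focus point of $x$ has regret

$$R(x):=\max_{y\in D}L(x,y)=\max_{s\in B}\big(\|s\|_\Sigma-x^Ts\big), \tag{2.1}$$

where $B:=\prod_i[-p_i,1-p_i]$ and $\|s\|_\Sigma^2:=s^T\Sigma s$. Model IV thus asks for $R^*:=\min_{x\in D}R(x)$.

Let $\Gamma:=\max\{\|s\|_\Sigma:s\in[-1,1]^n\}$. Since $B$ contains the symmetric set $[-p,p]^n$, we have

$$\|x\|_1\le\Gamma\le R(x)/p\qquad\text{for all }x\in D. \tag{2.2}$$

**Definition 2.1** An algorithm approximates the *lower level problem* within $\gamma$ if, given the data and a rational $x\in D$, it returns a number $U$ with $R(x)\le U\le\gamma R(x)$. It approximates the *bilevel problem* within $\gamma$ if it returns $x\in D$ and $U$ with $R(x)\le U\le\gamma R^*$.

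The corresponding factor for the dissatisfaction $1-f$ is $\gamma^2$.

### 2.1 The threshold constant

Define

$$\sigma(z):=\tfrac12\big(\sqrt{1+z^2}-z\big),\qquad G(h,z):=\mathbb E(hN-z)^+\quad(h\ge0).$$

Scarf (1958) showed that $\sigma(z)$ is the largest value of $\mathbb E(\xi-z)^+$ over random variables $\xi$ with mean 0 and variance 1. The function $G$ is positively homogeneous in $(h,z)$.

**Definition 2.2** A number $a\ge1$ is *admissible* if some probability measure $m$ on $[0,\infty)$ with $\int h^2\,dm\le1$ satisfies

$$\sigma(z)+pz\le a\Big(\int G(h,z)\,dm(h)+pz\Big)\qquad\text{for all }z\ge0. \tag{2.3}$$

We denote by $\alpha(\omega)$, or simply $\alpha$, the infimum of the admissible numbers.

In words, $\alpha$ measures how well a single normal scale mixture can reproduce Scarf's worst-case cost at all order quantities simultaneously. Every $a>\alpha$ is admissible, and $\alpha(\omega)$ is nondecreasing in $\omega$.

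Say that a measure $M$ on $[0,\infty)$ has *type* $(a,v,\delta)$ if its mass is at most $a$, its second moment is at most $v$, and

$$\int G(h,z)\,dM\ge\sigma(z)-\delta z\qquad\text{for all }z\ge0.$$

Missing mass can be placed at $h=0$. Therefore $a$ is admissible exactly when a measure of type $(a,a,(a-1)p)$ exists.

**Lemma 2.1** *If a measure of type $(a,v,\delta)$ exists, then for every $k\ge1$ there is one of type $\big(1+(a-1)/k^2,\ v+\ln k,\ \delta/k^2\big)$.*

*Proof* The classical representation of Student's distribution with two degrees of freedom as a normal scale mixture gives

$$\frac1k\,\sigma(z/k)=\int_0^\infty G(h,z)\,h^{-3}e^{-k^2/(2h^2)}\,dh. \tag{2.4}$$

Indeed, both sides have second derivative $\frac12(z^2+k^2)^{-3/2}$ and tend to 0 as $z\to\infty$.

The nonnegative measure

$$\Delta(dh):=h^{-3}\big(e^{-1/(2h^2)}-e^{-k^2/(2h^2)}\big)\,dh$$

has mass $1-k^{-2}$. By Frullani's integral, its second moment is $\ln k$. Let $M$ have type $(a,v,\delta)$, let $M_k$ be its image under $h\mapsto kh$, and set $M':=k^{-2}M_k+\Delta$. The mass and second moment of $M'$ are as required. By (2.4), for $z\ge0$,

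$$\int G(h,z)\,dM'=\frac1k\int G(h,z/k)\,dM+\sigma(z)-\frac1k\sigma(z/k)\ge\sigma(z)-\frac{\delta z}{k^2}.\qquad\square$$

**Theorem 2.1** *Let $\kappa:=\sqrt{\pi/2}$. For every $\omega\ge1$, we have $\alpha(\omega)\ge\kappa$ and*

$$0\le\alpha(\omega)+\frac12\ln\frac{\alpha(\omega)-1}{\omega+1}\le\kappa+\frac12\ln\frac{\kappa-1}{2}<0.221. \tag{2.5}$$

*In particular, $\alpha(1)=\kappa$, and $\alpha(\omega)=\frac12\ln\omega-\frac12\ln\ln\omega+O(1)$ as $\omega\to\infty$. Moreover, $\alpha(\omega)>3/2$ for $\omega\ge7$.*

*Proof* Let $a$ be admissible and put $\delta:=(a-1)p$. Taking $z=0$ in (2.3) gives $a\ge\kappa$. Since $\int_0^\infty G(h,z)\,dz=h^2/4$, we also have

$$a\ge4\int_0^\infty(\sigma(z)-\delta z)^+dz=\tfrac12\ln(1+1/\delta).$$

The integral is evaluated by substituting $z=\sinh u$, for which $\sigma(z)=e^{-u}/2$. This proves the left inequality of (2.5).

Next, the function $t\mapsto\mathbb E|N+\sqrt t|$ is concave, since its derivative $(2\Phi(\sqrt t)-1)/(2\sqrt t)$ decreases. If $N'$ is an independent copy of $N$, Jensen's inequality gives

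$$\sqrt{1+z^2}=\kappa\,\mathbb E|N+zN'|\le\kappa\,\mathbb E|N+z|.$$

Equivalently, the point mass of weight $\kappa$ at $h=1$ has type $(\kappa,\kappa,(\kappa-1)/2)$. Let $a\ge\kappa$ solve

$$a+\tfrac12\ln\big((a-1)p\big)=\kappa+\tfrac12\ln\big((\kappa-1)/2\big).$$

Lemma 2.1 with $k=e^{a-\kappa}$ shows that $a$ is admissible. This proves the upper bound in (2.5).

For the last claim, the derivative of $tG(1,t)$ is $\varphi(t)-2t\Phi(-t)$. It changes sign only once on $(0,\infty)$, because

$$t\Phi(-t)/\varphi(t)=\int_0^\infty e^{-s-s^2/(2t^2)}ds$$

increases. It is negative at $t=0.613$, where $\varphi(t)<0.3307$ and $\Phi(-t)>0.2699$. At its zero we have $tG(1,t)=t\varphi(t)/2\le0.613\,\varphi(0.613)/2<0.1014$. By homogeneity, $G(h,z)\le0.1014\,h^2/z$ for all $z>0$. Now (2.3) with $p=1/8$ and $z=3/4$ yields

$$\alpha(7)\ge\frac{1/4+3/32}{0.1352+3/32}>\frac32.\qquad\square$$

### 2.2 A convex single level model

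Call $(d,C)$ a *moment pair* if $d\in B$ and $C$ is a positive semidefinite matrix with $C_{ii}=(p_i+d_i)(1-p_i-d_i)$ for all $i$. These pairs form the standard semidefinite relaxation of the means and covariances of random vertices of $B$.

The following theorem extends the little Grothendieck inequality to a box that is not centered at the origin. Its proof applies the projection argument of Rietz (1974) to a normal scale mixture. Threshold rounding with prescribed or shrunken biases was used by Raghavendra and Tan (2012) and Austrin et al. (2016).

**Theorem 2.2** *With Assumption 2.1, every $x\in D$ and every moment pair $(d,C)$ satisfy*

$$\|d\|_\Sigma^2+\operatorname{tr}(\Sigma C)\le\big(\alpha R(x)+x^Td\big)^2+x^TCx. \tag{2.6}$$

*Proof* Let $a$ be admissible, and let $h$ have a distribution $m$ as in Definition 2.2. Put $W:=hN$, with $N$ independent of $h$. Then

$$\sigma(z)+qz\le a\big(\mathbb E(W-z)^++qz\big)\qquad\text{for all }z\in\mathbb R,\ q\in[p,1-p]. \tag{2.7}$$

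For $z\ge0$, this follows from (2.3) and $a\ge1$. Since $W$ is symmetric, neither side changes when $(z,q)$ is replaced by $(-z,1-q)$. This covers $z<0$.

Fix $i$, and put $q_i:=p_i+d_i$ and $q_i':=p_i+d_i/a\in(0,1)$. Choose $z\in\mathbb R$ and $F_i:\mathbb R\to[0,1]$, equal to 0 below $z$ and to 1 above $z$, such that $\mathbb EF_i(W)=q_i'$. By (2.7) and the Cauchy–Schwarz inequality,

$$a\,\mathbb E[WF_i(W)]=a\big(\mathbb E(W-z)^++q_i'z\big)\ge\sigma(z)+q_iz\ge\sqrt{q_i(1-q_i)}=\sqrt{C_{ii}}. \tag{2.8}$$

Let $\zeta$ be a centered normal vector with covariance $C$, independent of $h$. If $C_{ii}=0$, set $s_i:=d_i/a$. Otherwise, set

$$W_i:=h\zeta_i/\sqrt{C_{ii}},\qquad s_i:=d_i/a+\vartheta_i\big(F_i(W_i)-q_i'\big).$$

By (2.8), we can choose $\vartheta_i\in[0,1]$ so that $\mathbb E[s_iW_i]=\sqrt{C_{ii}}/a$. Then $s\in B$ and $\mathbb Es=d/a$.

Since $\mathbb E[\zeta_j\mid\zeta_i,h]=C_{ij}\zeta_i/C_{ii}$, we get $\mathbb E[s_i\,h\zeta_j]=C_{ij}/a$. This identity also holds when $C_{ii}=0$. For every vector $v$, it follows that

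$$(v^TCv/a)^2=\operatorname{Cov}(v^Ts,\ h\,v^T\zeta)^2\le\operatorname{Var}(v^Ts)\cdot v^TCv.$$

Therefore $\mathbb E[ss^T]\succeq(dd^T+C)/a^2$.

By (2.1), $\|s\|_\Sigma\le R(x)+x^Ts$. Squaring gives

$$s^T(\Sigma-xx^T)s\le R(x)^2+2R(x)\,x^Ts.$$

Because $x\in D$, the matrix $\Sigma-xx^T$ is positive semidefinite. Taking expectations and multiplying by $a^2$, we obtain

$$\operatorname{tr}\big((\Sigma-xx^T)(dd^T+C)\big)\le a^2R(x)^2+2aR(x)\,x^Td.$$

Rearranging and letting $a\downarrow\alpha$ proves (2.6). □

To obtain a model that is convex in $x$, we must remove the term $x^TCx$. We use the hierarchy of Lasserre (2001) and the conditioning argument of Barak et al. (2011).

Fix an integer $k\ge1$. Write $s_i=Z_i-p_i$ with $Z\in\{0,1\}^n$. Let $\mathcal P_k$ be the set of linear functionals $\nu$ on the functions of $Z$ of degree at most $2k+2$ such that $\nu(1)=1$ and $\nu(Q^2)\ge0$ whenever $\deg Q\le k+1$. For $T\subset\{1,\dots,n\}$, an *atom* of $T$ is an event $E$ that fixes all $Z_i$ with $i\in T$. Define

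$$\Psi(\nu):=\min_{|T|\le k}\ \sum_{E\text{ atom of }T}\sqrt{\nu(1_E)\,\nu\big(1_E\|s\|_\Sigma^2\big)},\qquad R_k(x):=\max_{\nu\in\mathcal P_k}\big(\Psi(\nu)-x^T\nu(s)\big).$$

The single level model is the convex program

$$\min_{x\in D}R_k(x). \tag{2.9}$$

**Theorem 2.3** *With Assumption 2.1, every $x\in D$ satisfies*

$$R(x)\le R_k(x)\le\Big(\alpha(\omega)+\frac{\omega+1}{2\sqrt k}\Big)R(x). \tag{2.10}$$

*For fixed $\omega\ge1$ and $\varepsilon>0$, both the lower level problem and the bilevel problem can be approximated within $\alpha(\omega)+\varepsilon$ in deterministic polynomial time.*

*Proof* The maximum over $B$ in (2.1) is attained at a vertex. Taking $\nu$ to be evaluation at that vertex gives the left inequality.

Now let $\nu\in\mathcal P_k$ and $|T|\le k$. If an atom has $\nu(1_E)=0$, then $\nu(1_EQ)=0$ for all quadratic $Q$ by the Cauchy–Schwarz inequality, so it can be omitted. For every other atom, the mean $d_E$ and covariance $C_E$ of $s$ under $\nu(1_E\,\cdot)/\nu(1_E)$ form a moment pair. Put

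$$v(T):=\sum_E\nu(1_E)\,x^TC_Ex.$$

Since $\|x\|_1\le\Gamma$, some index $j$ satisfies $\big|\sum_E\nu(1_E)(C_Ex)_j\big|\ge v(T)/\Gamma$. If $|T|<k$, splitting each atom according to $Z_j$ gives

$$v(T)-v(T\cup\{j\})=\sum_E\nu(1_E)\frac{(C_Ex)_j^2}{(C_E)_{jj}}\ge\frac{4v(T)^2}{\Gamma^2}.$$

Here we used $(C_E)_{jj}\le1/4$, and terms with zero denominator are read as zero. Thus $1/v$ grows by at least $4/\Gamma^2$ at each step, unless $v$ reaches zero. So some $T$ with $|T|\le k$ has $v(T)\le\Gamma^2/(4k)$.

By (2.1), $\alpha R(x)+x^Td_E\ge0$. Applying Theorem 2.2 to the atoms of this $T$, we get

$$\Psi(\nu)\le\sum_E\nu(1_E)\Big(\alpha R(x)+x^Td_E+\sqrt{x^TC_Ex}\Big)\le\alpha R(x)+x^T\nu(s)+\frac{\Gamma}{2\sqrt k}.$$

Together with (2.2), this proves (2.10).

It remains to bound the running time. Use as coordinates the values of $\nu$ on the nonconstant products of at most $2k+2$ distinct variables $2Z_i-1$. Then $\mathcal P_k$ is a convex body of dimension $n^{O(k)}$, all of whose coordinates lie in $[-1,1]$. Its moment matrix at the origin is the identity, so it contains a ball of radius $n^{-O(k)}$.

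The function $\Psi$ is concave and can be evaluated to any precision in polynomial time. Evaluating $R_k(x)$ is therefore linear optimization over the centered convex body $\{(\nu,t):\nu\in\mathcal P_k,\ -1\le t\le\Psi(\nu)\}$, which has a weak membership oracle. The ellipsoid method performs this evaluation, and also solves (2.9), to any additive precision in polynomial time (Grötschel et al. 1988, Sect. 4.3). The bound $R^*\ge p\Gamma\ge p\sqrt{\operatorname{tr}\Sigma}$ turns additive precision into relative precision. Finally, take $k\ge(\omega+1)^2/\varepsilon^2$. □

### 2.3 The matching lower bound

The hard instances are built from a dual solution of (2.3).

**Lemma 2.2** *For every $\gamma<\alpha$, there are finitely many rationals $t_j\ge1$ and $b_j>0$, and squares $A_0,A_1$ of positive rationals, such that, with $z_j:=(t_j-1/t_j)/2$,*

$$\sum_jb_j\big(G(h,z_j)+pz_j\big)\le A_0+A_1h^2\qquad\text{for all }h\ge0, \tag{2.11}$$

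$$\sum_jb_j\big(\sigma(z_j)+pz_j\big)>\gamma(A_0+A_1). \tag{2.12}$$

*If $\alpha>3/2$, we can also arrange that, with $q_j:=1/(1+t_j^2)$,*

$$\sum_jb_jz_j(q_j-p)\ge0. \tag{2.13}$$

*Proof* We may assume that $\gamma\ge1$. The probability measures on $[0,\infty)$ with second moment at most 1 form a convex, weakly compact set. On this set, $m\mapsto\int G(h,z)\,dm$ is continuous, because $G$ grows only linearly in $h$.

The numbers $(t-1/t)/2$ with rational $t\ge1$ are dense in $[0,\infty)$. As $\gamma$ is not admissible, compactness gives finitely many of them for which the inequalities (2.3) with $a=\gamma$ have no common solution $m$. By strict separation, there are weights $b_j$, which we may take positive and rational, such that

$$\gamma\,c(1)<\sum_jb_j(\sigma(z_j)+pz_j).$$

Here $\Lambda(h)$ denotes the left side of (2.11), and $c(v)$ is the supremum of $\int\Lambda\,dm$ over probability measures with second moment at most $v$.

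The function $c$ is concave and nondecreasing. Let $A_0+A_1v$ be a supporting line at $v=1$. Then $A_0,A_1\ge0$ and $\Lambda(h)\le c(h^2)\le A_0+A_1h^2$. Increasing $A_0$ and $A_1$ slightly gives (2.11) and (2.12) with numbers of the required form.

Now suppose that $\alpha>3/2$. For admissible $a$ and $k>1$, Lemma 2.1 gives a measure $M'$ of type $(a',v',(a'-1)p)$, where

$$a'=1+(a-1)/k^2,\qquad v'=a+\ln k.$$

We may take its mass to be exactly $a'$. At $a=\alpha$ and $k=1$, the derivative of $a'v'$ in $k$ is $\alpha(3-2\alpha)<0$. So we can fix $a$ and $k$ with $\gamma_0:=\sqrt{a'v'}<\alpha$.

Put $\lambda:=\sqrt{v'/a'}>1$, and let $m$ be the image of $M'/a'$ under $h\mapsto h/\lambda$. Then $\int h^2dm\le1$ and, for $z\ge0$,

$$\gamma_0\Big(\int G(h,z)\,dm+pz\Big)=\int G(h,\lambda z)\,dM'+a'p\lambda z\ge\sigma(\lambda z)+p\lambda z. \tag{2.14}$$

Carry out the first part of the proof with $\max\{\gamma,\gamma_0\}$ in place of $\gamma$. Consider the convex function $J(t):=\sum_jb_j(\sigma(tz_j)+ptz_j)$. By (2.14), (2.11) and (2.12),

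$$J(\lambda)\le\gamma_0(A_0+A_1)<J(1).$$

Hence $J'(1)<0$. Since $\sigma'(z_j)=-q_j$, this gives (2.13). □

We reduce from the following constraint satisfaction problem. Let $K+1\ge4$ be a power of two, and let $\mathcal H\subset\{\pm1\}^K$ be the Hadamard code. Its $K+1$ words are the characters of the binary vector space of size $K+1$, evaluated at the nonzero vectors. A *constraint* $e$ consists of distinct variables $v_1,\dots,v_K$ and signs $\theta_1,\dots,\theta_K$. An assignment $\chi$ of signs to the variables satisfies $e$ if $(\theta_i\chi_{v_i})_i\in\mathcal H$. An *instance* is a rational probability distribution $P$ on constraints. Its *value* is the largest probability of the constraints satisfied by one assignment.

We use two published results.

- **Chan (2016).** For every such $K$ and every $\eta>0$, it is NP-hard to distinguish instances of value at least $1-\eta$ from instances of value at most $(K+1)2^{-K}+\eta$.
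- **Goldstein (2010).** Let $V_1,\dots,V_r$ be independent centered variables with total variance $\beta^2>0$, and let $\ell$ be 1-Lipschitz. Then $|\mathbb E\ell(\sum_iV_i)-\mathbb E\ell(\beta N)|\le\beta^{-2}\sum_i\mathbb E|V_i|^3$.

Let $\pi_v$ be the probability that a uniformly chosen position of a random constraint holds the variable $v$. We discard unused variables, so that $\pi_v>0$. For a family $u=(u_v)$ of vectors in $\mathbb R^K$, define

$$\|u\|^2:=\sum_v\pi_v|u_v|^2,\qquad \hat u_e(c,l):=\frac1{K+1}\sum_{i=1}^Kc_i\theta_iu_{v_i,l}\quad(c\in\mathcal H,\ 1\le l\le K),$$

where $|\cdot|$ is the Euclidean norm. Since $\sum_cc_ic_{i'}=0$ for $i\ne i'$,

$$|\hat u_e|^2=\frac1{K+1}\sum_i|u_{v_i}|^2,\qquad\text{and so}\qquad\mathbb E_e|\hat u_e|^2\le\|u\|^2. \tag{2.15}$$

**Lemma 2.3** *If the instance has value at most $2(K+1)2^{-K}$ and $\|u\|\le1$, then*

$$\mathbb E_e\|\hat u_e\|_\infty\le\delta_K:=2K^{-1/8}+4K^{9/8}(K+1)\exp(-\sqrt K/4).$$

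*Proof* Let $\tau_v\in[-1,1]$ be arbitrary. Assign independent signs to the variables, with means $K^{-1/4}\tau_v/2$. Suppose that a constraint has $\sum_ic_i\theta_i\tau_{v_i}\ge K^{3/4}$ for some $c\in\mathcal H$. Since $1+t\ge\exp(t-t^2)$ for $|t|\le1/2$, it is satisfied with probability at least

$$2^{-K}\prod_i\big(1+K^{-1/4}c_i\theta_i\tau_{v_i}/2\big)\ge2^{-K}\exp(\sqrt K/4).$$

Comparing with the value of the instance, and repeating the argument for $-\tau$, we obtain

$$\Pr_e\Big[\max_c\Big|\sum_ic_i\theta_i\tau_{v_i}\Big|\ge K^{3/4}\Big]\le4(K+1)\exp(-\sqrt K/4). \tag{2.16}$$

Write $u=u'+u''$, where $u'$ keeps the vectors with $|u_v|\le K^{1/8}$. Then

$$\mathbb E_e\|\hat u''_e\|_\infty\le\sum_v\pi_v|u''_v|\le K^{-1/8}.$$

Applying (2.16) to each of the $K$ coordinates of $K^{-1/8}u'$ gives

$$\mathbb E_e\|\hat u'_e\|_\infty\le K^{1/8}\big(K^{-1/4}+4K(K+1)\exp(-\sqrt K/4)\big).$$

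The lemma follows by adding the two bounds. □

Like the reduction of Briët et al. (2017), ours separates a single two-point variable from a nearly normal sum. Here the two-point variables have several different biases, and an extra axis of the ellipsoid carries the order.

**Theorem 2.4** *Let $1\le\gamma<\alpha(\omega)$. For instances satisfying Assumption 2.1, even with all $p_i=p$, the following statements hold.*

1. *For every $\omega\ge1$, it is NP-hard to approximate the lower level problem within $\gamma$.*
2. *If $\alpha(\omega)>3/2$, in particular if $\omega\ge7$, it is NP-hard to compute a number in $[R^*,\gamma R^*]$. Hence it is NP-hard to approximate the bilevel problem within $\gamma$.*

*Proof* Take the numbers given by Lemma 2.2, including (2.13) for the second statement. Take a large constant $K$ and an instance of Chan's problem with $\eta=2^{-K}$.

*Construction.* Let $P_j$ be the distribution of an array $\xi=(\xi_{c,l})$, indexed by $c\in\mathcal H$ and $1\le l\le K$, with independent entries. Each entry equals $t_j$ with probability $q_j$ and $-1/t_j$ otherwise. It has mean 0 and variance 1, and its absolute value is at most $t_j$.

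Introduce one coordinate for each triple $(e,j,\xi)$, where $\xi$ lies in the support of $P_j$. The number $n$ of coordinates is a constant times the number of constraints. Put $\lambda:=\sqrt{A_1/A_0}$ and define the linear map

$$y(u_0,u)_{e,j,\xi}:=P(e)\,b_j\,P_j(\xi)\,\big(\langle\xi,\hat u_e\rangle+\lambda z_ju_0\big).$$

Let $D_0$ be the image of the ball $u_0^2+\|u\|^2\le1$. It is a possibly degenerate ellipsoid with support function $\|s\|_{\Sigma_0}$, where $\Sigma_0$ is rational and computable in polynomial time. Set all $p_i=p$ and $x^\circ:=y(1,0)$. By positive homogeneity of $\ell_p$,

$$L\big(y(w_0,w),y(u_0,u)\big)=\mathbb E_e\sum_jb_j\,\mathbb E_{\xi\sim P_j}\,\ell_p\big(\langle\xi,\hat u_e-\hat w_e\rangle-\lambda z_j(w_0-u_0)\big). \tag{2.17}$$

*Instances of small value.* Consider the order $x^\circ$ and any $(u_0,u)$ in the ball. If $u_0=1$, the regret is zero. Otherwise, put $\tau:=\lambda(1-u_0)>0$.

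By Goldstein's bound and Lemma 2.3, replacing $\langle\xi,\hat u_e\rangle$ with $|\hat u_e|N$ changes (2.17) by at most $\delta_K\sum_jb_jt_j$. By homogeneity, (2.11) and (2.15), the resulting expression satisfies

$$\mathbb E_e\sum_jb_j\big(G(|\hat u_e|,\tau z_j)+p\tau z_j\big)\le A_0\tau+\frac{A_1(1-u_0^2)}{\tau}=2\sqrt{A_0A_1}.$$

Thus

$$\max_{y\in D_0}L(x^\circ,y)\le2\sqrt{A_0A_1}+\delta_K\sum_jb_jt_j. \tag{2.18}$$

*Instances of large value.* Let $\chi$ satisfy constraints of total probability at least $1-2^{-K}$. Put

$$u_0:=\frac{A_1-A_0}{A_0+A_1},\qquad r:=\frac{2\sqrt{A_0A_1}}{A_0+A_1}.$$

Then $u_0^2+r^2=1$ and $\lambda(1-u_0)=r$. For $1\le l\le K$, let $u^l_v$ be $r\chi_v$ times the $l$th unit vector. Then $y(u_0,u^l)\in D_0$. Also put

$$F_1:=\sum_jb_jq_jt_j,\qquad F_2:=\sum_jb_jz_j(q_j-p).$$

Since $\sigma(z_j)=q_j(t_j-z_j)$, the difference $F_1-F_2$ is the left side of (2.12).

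Consider an order $x=y(w_0,w)$ with $(w_0,w)$ in the ball. For the first statement we take $(w_0,w)=(1,0)$, and for the second we allow any point. In both cases $w_0F_2\le F_2$.

Let $e$ be satisfied by $\chi$, with codeword $c$, so that $\hat u^l_e(c,l)=rK/(K+1)$. In (2.17), use the bound $\ell_p(t)\ge(1_{\{\xi_{c,l}=t_j\}}-p)\,t$. The entries of $\xi$ are independent and centered, so the term belonging to $e$ is at least

$$F_1\Big(\frac{rK}{K+1}-\hat w_e(c,l)\Big)-\lambda(w_0-u_0)F_2\ \ge\ r(F_1-F_2)-\frac{F_1}{K+1}-F_1|\hat w_e(c,l)|.$$

The terms of the unsatisfied constraints are nonnegative. The average of $|\hat w_e(c,l)|$ over $l$ is at most $|\hat w_e|/\sqrt K$. Averaging over $l$ and $e$, and using (2.15), we find

$$\max_{y\in D_0}L(x,y)\ge(1-2^{-K})\,r(F_1-F_2)-\frac{2F_1}{\sqrt K}. \tag{2.19}$$

*The gap.* Let $D$ be the ellipsoid of the positive definite matrix $\Sigma:=\Sigma_0+(Kn)^{-2}I$. It contains $D_0$, and each of its points is within $\ell_1$-distance $1/K$ of $D_0$. As $L$ is 1-Lipschitz in each argument for this distance, (2.18) and (2.19) remain valid on $D$ up to an error of $1/K$.

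As $K\to\infty$, the bound (2.18) tends to $2\sqrt{A_0A_1}$. The bound (2.19) tends to $r(F_1-F_2)$, which exceeds $2\gamma\sqrt{A_0A_1}$ by (2.12). Hence there are a constant $K$ and a rational $U_0$ with the following properties.

- Instances of small value give $R^*\le R(x^\circ)\le U_0$.
- Instances of large value give $R(x^\circ)>\gamma U_0$, and also $R^*>\gamma U_0$ when (2.13) holds.

Both statements now follow from Chan's theorem. □

The single level problems of Zhu and Guo need not be convex, so NP-hardness alone does not rule out their extension. Call a family of problems $\min\{F(w):w\in W\}$, one for each instance, a *polynomial single level model* if two conditions hold. The points $w$ have polynomial encoding length, and both membership in $W$ and the rational value $F(w)$ are computable from the instance in polynomial time. This includes nonconvex and mixed integer programs with polynomially many scenario variables, taken to finite precision.

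**Corollary 2.1** *Let $\omega\ge7$ and $1\le\gamma<\alpha(\omega)$. Unless NP = coNP, no polynomial single level model has its optimal value in $[R^*,\gamma R^*]$ for all instances satisfying Assumption 2.1.*

*Proof* On the instances constructed above, such a model has a point $w\in W$ with $F(w)\le\gamma U_0$ exactly when the constraint instance has small value. This point is a polynomial certificate for the negative instances of an NP-complete problem. □

## 3 Applications to newsvendor problems

A retailer orders $n$ products whose demands are jointly normal, with mean $\mu$ and positive definite covariance $V$. For a fixed rational $\rho>0$, both demands and orders are restricted to

$$D:=\{y:(y-\mu)^TV^{-1}(y-\mu)\le\rho^2\}.$$

Following Zhu and Guo (2017), we normalize the density to take values in $[0,1]$. At a point with $(y-\mu)^TV^{-1}(y-\mu)=\rho^2r^2$, this gives

$$g(y)=g_0(r):=\frac{e^{\rho^2(1-r^2)/2}-1}{e^{\rho^2/2}-1}. \tag{3.1}$$

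For product $i$, the overage cost $c_i^o$ is the unit revenue minus the salvage price, and $c_i^u$ is the unit opportunity cost. The regret $L(x,y)$ is the highest total profit possible for the order $x$, minus the profit realized at $y$. It equals the sum in (1.2). The satisfaction function is $f=1-L^2/H$. For $n=1$, this is exactly the model in Sect. 3 of their paper.

After we subtract $\mu$ and multiply coordinate $i$ by $c_i^o+c_i^u$, Assumption 2.1 holds with $p_i=c_i^o/(c_i^o+c_i^u)$. Conversely, the hard instances of Theorem 2.4 arise in this way from products with identical prices. Taking $\mu$ large makes all demands positive.

The four types of retailer behave as follows.

- The active retailer (Model I) obtains satisfaction 1 at $x=y=\mu$.
- The daring retailer (Model II) obtains satisfaction 1 at any boundary point $x=y$.
- The apprehensive retailer (Model IV) is covered by Theorems 2.3 and 2.4.
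- The passive retailer (Model III) has the same regret as the apprehensive one up to a constant factor, as we now show.

**Theorem 3.1** *Let $c_\rho:=1+2(e^{\rho^2/2}-1)/\rho^2$. Every passive focus point $y$ of an order $x\in D$ satisfies $R(x)/c_\rho\le L(x,y)\le R(x)$. Consequently, for fixed $\omega$ and $\varepsilon>0$, the passive bilevel problem can be approximated within $c_\rho\alpha(\omega)+\varepsilon$ in polynomial time. For $\omega\ge7$, every factor $\gamma$ with $1\le\gamma<\alpha(\omega)/c_\rho$ is NP-hard to achieve.*

*Proof* We work in the normalized coordinates. By continuity, there is $r\in[0,1]$ such that $L_r:=\max_{y\in rD}L(x,y)$ satisfies $L_r^2=Hg_0(r)$. The lower level program of Model III then has value at least $g_0(r)$. So each of its solutions has regret at least $L_r$.

From (3.1) we get $1-r\le(c_\rho-1)g_0(r)$. For every $y\in D$, sublinearity of $\ell_{p_i}$ and $L_r\le\sqrt H$ give

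$$L(x,y)\le L(x,ry)+(1-r)L(0,y)\le L_r+(c_\rho-1)\frac{L_r^2}{\sqrt H}\le c_\rho L_r.$$

This proves the first claim. The other two follow from Theorems 2.3 and 2.4. □

Table 1 evaluates the bounds of Theorem 2.1, rounded outward. The ratio $5/3$ is that of the sportswear example of Zhu and Guo (2017). The last column is the factor obtained by ordering $\mu$ and applying Nesterov's bound to $\Gamma$, using $p\Gamma\le R^*\le R(0)\le(1-p)\Gamma$.

**Table 1** Approximation factors for the regret of the apprehensive retailer

| Cost ratio $\omega$ | Lower bound on $\alpha(\omega)$ | Upper bound on $\alpha(\omega)$ | $\omega\sqrt{\pi/2}$ |
|---|---|---|---|
| 5/3 | 1.25 | 1.31 | 2.09 |
| 7 | 1.50 | 1.56 | 8.77 |
| 19 | 1.68 | 1.82 | 23.8 |
| 99 | 2.20 | 2.37 | 124 |
| 999 | 3.08 | 3.27 | 1252 |

## 4 Conclusions

With one product, the apprehensive newsvendor model has a single level approximation of arbitrary accuracy. With many correlated products and a fixed cost ratio bound $\omega\ge7$, the threshold for its optimal regret is exactly $\alpha(\omega)\sim\frac12\ln\omega$. A convex model comes arbitrarily close to this factor. No polynomial-time algorithm beats it unless P = NP, and no polynomial single level model beats it unless NP = coNP. For the regret of a given order, $\alpha(\omega)$ is the polynomial-time threshold for every $\omega\ge1$, unless P = NP.

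Three questions are not settled here. For $1<\omega<7$, our results and those of Briët et al. (2017) place the bilevel threshold between $\sqrt{\pi/2}$ and $\alpha(\omega)<1.56$, and we identify it only when $\alpha(\omega)>3/2$. For the passive retailer, we determine the threshold only up to a factor depending on $\rho$. Finally, our lower bounds concern the value of the regret, and they leave open how well one can choose an order without also bounding its regret.

## References

Austrin P, Benabbas S, Georgiou K (2016) Better balance by being biased: a 0.8776-approximation for Max Bisection. ACM Trans Algorithms 13(1):2

Barak B, Raghavendra P, Steurer D (2011) Rounding semidefinite programming hierarchies via global correlation. In: Proceedings of FOCS 2011, pp 472–481

Ben-Tal A, Nemirovski A, Roos C (2002) Robust solutions of uncertain quadratic and conic-quadratic problems. SIAM J Optim 13(2):535–560

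Briët J, Regev O, Saket R (2017) Tight hardness of the non-commutative Grothendieck problem. Theory Comput 13(15):1–24

Chan SO (2016) Approximation resistance from pairwise-independent subgroups. J ACM 63(3):27

Dempe S (2002) Foundations of bilevel programming. Kluwer, Dordrecht

Goldstein L (2010) Bounds on the constant in the mean central limit theorem. Ann Probab 38(4):1672–1689

Gorissen BL, den Hertog D (2013) Robust counterparts of inequalities containing sums of maxima of linear functions. Eur J Oper Res 227(1):30–43

Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer, Berlin

Guo P (2011) One-shot decision theory. IEEE Trans Syst Man Cybern A 41(5):917–926

Guo P, Ma X (2014) Newsvendor models for innovative products with one-shot decision theory. Eur J Oper Res 239(2):523–536

Khot S, Naor A (2009) Approximate kernel clustering. Mathematika 55:129–165

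Lasserre JB (2001) Global optimization with polynomials and the problem of moments. SIAM J Optim 11(3):796–817

Nesterov Y (1998) Semidefinite relaxation and nonconvex quadratic optimization. Optim Methods Softw 9:141–160

Raghavendra P, Tan N (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. In: Proceedings of SODA 2012, pp 373–387

Rietz RE (1974) A proof of the Grothendieck inequality. Israel J Math 19:271–276

Scarf H (1958) A min-max solution of an inventory problem. In: Arrow KJ, Karlin S, Scarf H (eds) Studies in the mathematical theory of inventory and production. Stanford University Press, Stanford, pp 201–209

Zhu X (2019) Bilevel programming approaches to one-shot decision problems and their applications. Doctoral thesis, Yokohama National University

Zhu X, Guo P (2017) Approaches to four types of bilevel programming problems with nonconvex nonsmooth lower level programs and their applications to newsvendor problems. Math Methods Oper Res 86(2):255–275
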